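# Tight Bounds for Distributed Robust Submodular Maximization with Many Oblivious Removals

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the two-stage model of Bogunovic, Mitrović, Scarlett and Cevher for robust monotone submodular maximization. The data is split at random over m machines, each forwards k elements, and a central machine outputs k of them. At most τ elements, fixed in advance, are removed, and the expected value is compared with that of the best k − τ surviving elements. We determine the optimal approximation factor when k − τ → ∞ and k − τ = o(k). For every m, it is 3/4 + o(1) if the central machine is not told the removals, and 1 − 1/(4m) + o(1) if it is. The impossibility results allow unlimited computation, and the matching algorithms run in polynomial time. For every τ < k and m ≥ 4, we also obtain the factor 1/4 − ε, which we do not claim to be optimal.**

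## I. Introduction

A summary of a large data set is often computed on several machines, and some of its elements may later become unavailable. The D-PRO algorithm [1] handles both difficulties for monotone submodular objectives. Its asymptotic guarantee is about 0.194 if the removed set E is revealed to the central machine, and about 0.075 otherwise. Both guarantees require τ = O(k/log²k), and the second also carries a factor 1 − τ/k.

This suggests that little can be achieved as τ approaches k, which is true if the removals may depend on the output (Remark 3.8). The guarantees of [1], however, concern a set E fixed in advance. For such sets we show that the restriction on τ is unnecessary, and we find the exact limit of both variants when removals take up almost the whole budget.

| Setting | E unknown | E given |
|---|---|---|
| D-PRO [1], small τ | ≈ 0.075 | ≈ 0.194 |
| Every τ < k, m ≥ 4 (achievable) | 1/4 − ε | 1/4 − ε |
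| k − τ → ∞, k − τ = o(k), every m (**optimal**) | **3/4 + o(1)** | **1 − 1/(4m) + o(1)** |

The hard example consists of classes of identical elements. Most of the work lies in showing that no submodular function is harder, and that distributing the data costs nothing further. The factors can exceed 1 − 1/e because the output is larger than the benchmark.

### A. Problem Statement

Let $f:2^V\to\mathbb R_{\ge0}$ be normalized, monotone and submodular, with $|V|=n$. Write $f(Y|X)=f(X\cup Y)-f(X)$.

Each element is sent independently to a uniformly random machine, giving $V_1,\dots,V_m$. Machine $i$ queries $f$ on subsets of $V_i$ and returns $S_i\subseteq V_i$ with $|S_i|\le k$. The central machine outputs $W\subseteq D:=\bigcup_iS_i$ with $|W|\le k$. All machines may randomize.

The set $E$, with $|E|\le\tau$, is fixed before any random choice. It is either *given* to the central machine in the second stage, or *unknown* throughout. For an integer $r\ge1$, an algorithm has *factor* $\rho$ if

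$$\mathbb E[f(W\setminus E)]\ge\rho\max_{O\subseteq V\setminus E,\ |O|\le r}f(O)\qquad\text{for all }f\text{ and }E.$$

The benchmark of [1] is $r=k-\tau$. Our main theorem treats $r$ as a free parameter: for $1\le\tau\le k$, $r\to\infty$ and $r=o(k)$, the two optimal factors are $1-\frac{\tau}{4k}$ and $1-\frac{\tau}{4mk}$, up to $o(1)$.

In statements about running time, $f$ is integer-valued, and "polynomial" refers to $n$, $k$, $1/\varepsilon$ and the bit length of the values. Elements with $f(\{v\})=0$ are discarded at the outset.

### B. Related Work

The closest work is [1], which combines the robust algorithms of [2], [3] with the random-partition analysis of [4]; see also [5]. Our symmetry arguments follow [4].

Summaries that withstand oblivious deletions are studied in [6]–[8]. There $E$ is eventually revealed, and the solution must be as small as the benchmark, so the factors are not directly comparable with ours. We borrow their principle of storing scarce elements and sampling abundant ones. A summary size of order $r+\tau/\varepsilon$ appears in [8], for a constant-factor guarantee.

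The constant 3/4 also arises in [9], from a related half-and-half example, for robustness to *insertions* with coverage functions and unlimited computation. For general functions, that problem has threshold 2/3, or $2-\sqrt2$ in polynomial time [10].

Our main tool is Fujishige's lexicographically optimal base [11], whose monotonicity in the ground set is known from cooperative game theory [12]. We also use a leave-one-out count as in [13], and the ellipsoid method in the manner of [14].

## II. Algorithm

Fix an integer $\ell\ge4$ and let $\varepsilon=1/\ell$. The algorithm has two ingredients.

**A filter.** Algorithm 1 is a greedy rule that keeps every subset of its solution valuable. For a given $g$, we say that $A$ *rejects* $v$ if $v\notin\mathrm{DENSE}(g,A\cup\{v\})$.

> **Algorithm 1** DENSE$(g,A)$
>
> Start with $S=\emptyset$. While $|S|<g$ and $S\ne A$, add the element $v\in A\setminus S$ with the largest *score*
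> $$\min_{X\subseteq S}\frac{f(X\cup\{v\})}{|X|+1},$$
> breaking ties by a fixed order. Return $S$.

**Selection probabilities.** For $A\subseteq V$, let $d(A)$ be the point of minimum Euclidean norm in the base polytope

$$\Big\{d\in\mathbb R^A:\ \sum_{v\in X}d_v\le f(X)\ \text{ for all }X\subseteq A,\ \text{ with equality for }X=A\Big\}.$$

Informally, $d_v(A)$ is the share of $v$ when the value of $A$ is divided as evenly as possible. It is small if $v$ has many substitutes.

Fix $N>0$ and $\beta\in(0,1)$. If $|A|\le N$, put $y_v(A)=1$. Otherwise put $y_v(A)=\min\{1,d_v(A)/\Lambda\}$, where $\Lambda=\Lambda(A)>0$ is the unique value for which $\sum_{v\in A}y_v(A)=N$. Define

$$q_v(A)=\max\{0,\ 1-\beta/y_v(A)\}.\tag{1}$$

Algorithm 2 splits a machine's data into blocks. It keeps a few filtered blocks whole, as a *core*, and samples the others according to (1).

> **Algorithm 2** SELECT$(s,m,r)$ on machine $i$
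>
> Set $\theta=\frac{\tau}{ms}$, $J=\ell^2$, $M=12\ell^5m$, $u=\lfloor(1-\varepsilon)s/M\rfloor$, $g=6\ell u$, $\beta=\frac{\theta+5\varepsilon}{4}$ and $N=4\beta u$.
>
> 1. Place each element of $V_i$ independently and uniformly in one of the blocks $B_{i0},\dots,B_{i,J+M}$.
> 2. Let $K_i=\mathrm{DENSE}(g,B_{i0})$. For $j\ge1$, let $A_{ij}$ consist of the elements of $B_{ij}$ that $B_{i0}$ does not reject.
> 3. For $1\le j\le J$, add $A_{ij}$ to the core $K_i$ if $|A_{ij}|\le\ell g$.
> 4. For $j>J$, draw $P_{ij}\subseteq A_{ij}$ with $|P_{ij}|\le u$ and $\Pr(v\in P_{ij})=q_v(A_{ij})$.
> 5. Return $K_i\cup\bigcup_{j>J}P_{ij}$.

Step 4 is possible because the probabilities sum to at most the integer $u$ (Lemma 3.2). Lay them out as consecutive half-open intervals starting at 0, and take those that meet a uniformly shifted copy of $\mathbb Z$.

> **Algorithm 3** The two-stage algorithm
>
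> Set $m_0=3200\ell^{11}$ and $g_0=\lfloor k/(400\ell^9)\rfloor$.
>
> *First stage.* If $m\le m_0$, each machine runs SELECT$(s,m,r)$, with $s=k/m$ in the unknown variant and $s=k$ in the given variant. If $m>m_0$, machine $i$ returns DENSE$(g_0,V_i)$.
>
> *Second stage.* If $E$ is given, run $k$ steps of the standard greedy algorithm on $D\setminus E$. If $E$ is unknown, return $D$ when $m\le m_0$, and run SELECT$(k,1,2\ell g_0)$ on $D$ when $m>m_0$.

The scores and the vectors $d(A)$ are computable by polynomially many submodular minimizations [11], [15], so the running time is polynomial.

## III. Theoretical Guarantees

Throughout, we fix $E$ with $|E|\le\tau$ and $O\subseteq V\setminus E$ with $|O|\le r$.

### A. Preliminaries

**Marginal vectors.** Order $O$ arbitrarily, and let $O_{<v}$ be the set of elements preceding $v$. For $U\subseteq V$, put $\pi^U_v=f(v\,|\,U\cup O_{<v})$ and $\pi^U(X)=\sum_{v\in X}\pi^U_v$. Submodularity gives

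$$0\le\pi_v^U\le\pi_v^\emptyset,\qquad \pi^U(X)\le f(X|U)\ \ (X\subseteq O),\qquad \pi^U(O)=f(O|U).\tag{2}$$

**Level sets.** Fujishige [11] proved that every level set $L_t=\{v\in A:d_v(A)\le t\}$ is tight:

$$\sum_{v\in L_t}d_v(A)=f(L_t).\tag{3}$$

In particular, all $d_v(A)$ are positive. Since $f(X)-t|X|\ge\sum_{v\in X}(d_v(A)-t)$, it also follows that $L_t$ is the largest minimizer of $f(X)-t|X|$ over $X\subseteq A$.

**Greedy guarantee.** For every nonempty subset $Y$ of its input, $k$ greedy steps attain value at least $(1-e^{-k/|Y|})f(Y)\ge(1-|Y|/k)f(Y)$ [16].

### B. Auxiliary lemmas

We first show that rejected elements add little, even after the removals.

**Lemma 3.1:** Let $S=\mathrm{DENSE}(g,A)$ and $|E\cap S|\le c<g$. If $R$ consists of at most $r$ elements rejected by $A$, then

$$f(R\,|\,S\setminus E)\le\frac{r+c}{g-c}\,f(S\setminus E).$$

*Proof:* Assume $R\neq\emptyset$. Adding a rejected element to $A$ does not change the run, and $|S|=g$. Let $\lambda$ be the score of the last element chosen, and put $\phi(X)=f(X)-\lambda|X|$.

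The chosen scores are nonincreasing. Considering the last element chosen from $X$ therefore shows that $\phi(X)\ge0$ for all $X\subseteq S$. Each $v\in R$ lost in the final step, so $\phi(X_v\cup\{v\})\le0$ for some $X_v\subseteq S$.

Take the union of the sets $X_v\cup\{v\}$ one at a time. Each new set meets the current union inside $S$, where $\phi\ge0$. Submodularity of $\phi$ thus gives $\phi(X\cup R)\le0$ for $X=\bigcup_vX_v$. Hence

$$f(R\,|\,S\setminus E)\le f(X\cup R)-f(X\setminus E)\le\lambda(r+c).$$

Finally, $f(S\setminus E)\ge\lambda(g-c)$. ∎

The next lemma is the source of the constant 1/4.

**Lemma 3.2:** The probabilities (1) satisfy the following.

(i) $\sum_{v\in A}q_v(A)\le N/(4\beta)$.

(ii) If $v\in A\subseteq A'$, then $q_v(A)\ge q_v(A')$.

(iii) Let $O'\subseteq Z\subseteq A$, with $O'\subseteq O$ and $|Z|\le N$. For every $U\supseteq A\setminus Z$,

$$\sum_{v\in O'}\pi_v^U\,\big(1-\beta-q_v(A)\big)\le\beta f(U).$$

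*Proof:* (i) The AM–GM inequality gives $1-\beta/y\le y/(4\beta)$, and $\sum_vy_v(A)\le N$.

(ii) We may assume $|A|>N$. Let $X$ and $X'$ be the largest minimizers of $\phi=f-t|\cdot|$ over subsets of $A$ and of $A'$, respectively. Then

$$\phi(X\cup X')\le\phi(X')+\phi(X)-\phi(X\cap X')\le\phi(X'),$$

so $X\subseteq X'$. As $t$ is arbitrary, $d_v(A')\le d_v(A)$. Moreover,

$$\sum_{v\in A}\min\{d_v(A),t\}=\min_{X\subseteq A}\big(f(X)+t|A\setminus X|\big)$$

is nondecreasing in $A$. Thus $\Lambda(A')\ge\Lambda(A)$, and so $y_v(A')\le y_v(A)$.

(iii) We omit the argument $A$. Put $w_v=1-\beta-q_v=\min\{1,\beta/y_v\}-\beta$. If $|A|\le N$, then $w=0$ and we are done. Otherwise, (2) and (3) give, for every level set $L$,

$$\pi^U(O'\cap L)\le f(O'\cap L\,|\,L\setminus Z)\le f(L)-f(L\setminus Z)\le\sum_{v\in L\cap Z}d_v.$$

The weight $w_v$ is a nonnegative, nonincreasing function of $d_v$. Hence $w$ is a nonnegative combination of indicators of level sets, and

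$$\sum_{v\in O'}\pi^U_vw_v\le\sum_{v\in Z}d_vw_v.$$

If $d_v\ge\Lambda$, then $w_v=0$; otherwise $d_v=\Lambda y_v$. In both cases $d_vw_v\le\beta\Lambda(1-y_v)$. Since $|Z|\le N=\sum_{v\in A}y_v$, we obtain

$$\sum_{v\in Z}d_vw_v\le\beta\Lambda\sum_{v\in A\setminus Z}y_v\le\beta\sum_{v\in A\setminus Z}d_v\le\beta f(U).\qquad∎$$

**Lemma 3.3:** Suppose that $\tau\le ms$ and $s\ge200\ell^8mr$, and that all $m$ machines run SELECT$(s,m,r)$. Then each returns at most $s$ elements. The union of their outputs contains a set $Y$, disjoint from $E$, with $|Y|\le2\varepsilon s$ and

$$\mathbb E[f(Y)]\ge\Big(1-\frac{\tau}{4ms}-8\varepsilon\Big)f(O).$$

*Proof:* The assumptions give $u\ge(1-2\varepsilon)s/M\ge8\ell^3r$ and $N\le3u$. Each core has size at most $g+\ell^3g\le12\ell^4u\le\varepsilon s/m$. Step 4 adds at most $Mu\le(1-\varepsilon)s$ elements, which proves the first claim.

Let $U=\bigcup_iK_i\setminus E$ and $\pi=\pi^U$. Let $I_v$ indicate that $v$ is drawn in Step 4, and put $Y=U\cup\{v\in O:I_v=1\}$. Then $|Y|\le\varepsilon s+r\le 2\varepsilon s$, and by (2),

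$$f(Y)\ge f(U)+\sum_{v\in O}\pi_vI_v.\tag{4}$$

For $v\in O$ and $j\ge1$, let $a_{ij}(v)=0$ if $B_{i0}$ rejects $v$, and $a_{ij}(v)=q_v(A_{ij}\cup\{v\})$ otherwise. We first bound (4) with $a_{ij}(v)$ in place of $I_v$, and then justify the replacement.

*Good blocks.* Call a pair $(i,j)$ with $1\le j\le J$ *good* if

$$|E\cap B_{i0}|\le N-r,\qquad|E\cap B_{ij}|\le N-r,\qquad|A_{ij}|\le\ell g.$$

The number of elements of $E$ in a block is binomial, with mean at most

$$\theta s/M\le(\theta+4\varepsilon)u=N-\varepsilon u\le2u.$$

Since $r\le\varepsilon u/2$, Chebyshev's inequality shows that each of the first two conditions fails with probability at most $8/(\varepsilon^2u)\le\varepsilon$.

Whether $B_{i0}$ rejects an element is independent of where that element is placed, and $B_{i0}$ and $B_{ij}$ are equally likely places. Thus $\mathbb E|A_{ij}|=\mathbb E|\mathrm{DENSE}(g,B_{i0})|\le g$. By Markov's inequality and a union bound, $(i,j)$ is good with probability at least $1-3\varepsilon$.

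*The bound for a good block.* Let $R$ be the part of $O$ rejected by $B_{i0}$, and let $O'=O\setminus R$. By (2) and Lemma 3.1,

$$\pi(R)\le\frac{N}{g-N}f(U)\le\varepsilon f(U).$$

Apply Lemma 3.2(iii) with $A=A_{ij}\cup O'$ and $Z=(E\cap A_{ij})\cup O'$. Goodness ensures $|Z|\le N$ and $A\setminus Z\subseteq U$. By Lemma 3.2(ii), $a_{ij}(v)\ge q_v(A)$ for $v\in O'$. Therefore

$$\sum_{v\in O}\pi_v\big(1-\beta-a_{ij}(v)\big)\le(\beta+\varepsilon)f(U).$$

Adding $(1-\beta)f(U)$ to both sides and using $f(U)+\pi(O)\ge f(O)$ gives

$$(1+\varepsilon)\Big(f(U)+\sum_{v\in O}\pi_va_{ij}(v)\Big)\ge(1-\beta)f(O).$$

Let $\bar a(v)$ be the average of $a_{ij}(v)$ over all $i$ and $1\le j\le J$. Pairs that are not good contribute nonnegatively, so

$$\mathbb E\Big[f(U)+\sum_{v\in O}\pi_v\bar a(v)\Big]\ge(1-\beta-4\varepsilon)f(O).\tag{5}$$

*Replacing $\bar a(v)$ by $I_v$.* Fix $v\in O$, and let $\mathcal T$ be the event that $v$ lies in a block with index $j>J$. It has probability at least $1-\varepsilon$.

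Condition on $\mathcal T$ and on the blocks of all other elements. This determines $U$, $\pi_v$ and every $a_{ij}(v)$, while $v$ remains uniform over the $mM$ possible blocks. The conditional mean of $I_v$ is therefore the average $\tilde a(v)$ of $a_{ij}(v)$ over all $i$ and $j>J$.

Given only $\mathcal T$, the variables $a_{i1}(v),\dots,a_{i,J+M}(v)\in[0,1]$ are exchangeable for each $i$. For exchangeable variables $a_j$ and coefficients with $\sum_jc_j=0$,

$$\mathbb E\Big(\sum_jc_ja_j\Big)^2=\tfrac12\,\mathbb E(a_1-a_2)^2\sum_jc_j^2.$$

For the difference of the two averages on machine $i$, this is at most $\frac12(\frac1J+\frac1M)\le\varepsilon^2$. Hence $\mathbb E\big[\,|\tilde a(v)-\bar a(v)|\ \big|\ \mathcal T\big]\le\varepsilon$. Since $0\le\pi_v\le\pi^\emptyset_v$, we get

$$\mathbb E\big[\pi_v(I_v-\bar a(v))\big]\ge-2\varepsilon\pi_v^\emptyset.$$

Summing over $v$ and using (4) and (5) yields $\mathbb E[f(Y)]\ge(1-\beta-6\varepsilon)f(O)$, which implies the claim. ∎

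With many machines, each sees few removals, and the filter alone loses almost nothing.

**Lemma 3.4:** Suppose that $m\ge\ell$ and $S_i=\mathrm{DENSE}(g,V_i)$ for all $i$. Then there is a set $Y\subseteq D\setminus E$ with $|Y|\le r+\ell g$ and

$$\mathbb E[f(Y)]\ge\Big(1-\varepsilon-\frac{2\ell(r+\tau/m)}{g}\Big)f(O).$$

*Proof:* Let $R_i$ be the part of $O$ rejected by $V_i$, and put

$$Y=(O\cap D)\cup\bigcup_{i\le\ell}(S_i\setminus E),\qquad Q=(O\cap D)\cup\bigcup_{i\le\ell}R_i.$$

Fix $v\in O$. The placement of the other elements determines which machines reject $v$; let $x$ be their fraction. Given that placement, $v\notin D$ with probability $x$. Given $x$, symmetry shows that none of the first $\ell$ machines rejects $v$ with probability at most $(1-x)^\ell$. Thus

$$\Pr(v\notin Q)\le\mathbb E[x(1-x)^\ell]\le\varepsilon,$$

and (2) gives $\mathbb E[f(Q)]\ge(1-\varepsilon)f(O)$.

Let $\xi=\sum_{i\le\ell}2(r+|E\cap V_i|)/g$. If $\xi\le1$, then $|E\cap V_i|\le g/2$ for $i\le\ell$, and Lemma 3.1 gives $f(Q)\le(1+\xi)f(Y)$. It follows that $f(Y)\ge f(Q)-\xi f(O)$, which also holds trivially if $\xi>1$. Taking expectations completes the proof. ∎

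The last lemma is needed only for the result on arbitrary $\tau$.

**Lemma 3.5:** For all $\tau,r\ge1$ and $\varepsilon\in(0,1)$, a single machine that does not know $E$ can sample, in polynomial time, a set $T$ with $|T|\le\tau+r$ and $\mathbb E[f(T\setminus E)]\ge(\frac12-\varepsilon)f(O)$.

*Proof:* Assume $n>\tau+r$, since otherwise $T=V$ suffices. Let $\mathcal P=\{x\in[0,1]^V:\sum_vx_v\le\tau\}$. We build a random set for each $x\in\mathcal P$, and then mix these sets.

Put $H_t=\{v:x_v\le t\}$ and $w_v=\max\{0,\frac12-x_v\}$. Let $C$ be the result of $r$ greedy steps on the monotone submodular function

$$\Phi(X)=\int_0^{1/2}f(X\cap H_t)\,dt.$$

Let $T_x=C\cup P$, where $|P|\le\tau$ and $\Pr(v\in P)=x_v$.

Order $C$ by nondecreasing $x_v$, and let $\mu_v$ be the marginal $f$-value of $v$ in this order. Every remaining $\Phi$-marginal is at most $\Phi(C)/r$, so

$$\Phi(O|C)\le\Phi(C)=\sum_{v\in C}\mu_vw_v.$$

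With $U=C\setminus E$, submodularity gives

$$\pi^U(O\cap H_t)\le f(O\cap H_t\,|\,C\cap H_t)+\sum_{v\in C\cap E\cap H_t}\mu_v.$$

Integrating over $t\in[0,\frac12]$ yields $\sum_{v\in O}\pi_v^Uw_v\le\sum_{v\in C}\mu_vw_v(1+\mathbb 1_E(v))$. Since $x_v\ge\frac12-w_v$ and $f(U)\ge\sum_{v\in C\setminus E}\mu_v$, (2) now gives

$$\mathbb E[f(T_x\setminus E)]\ge f(U)+\sum_{v\in O}\pi_v^Ux_v\ge\tfrac12f(O)+\Gamma_x(\mathbb 1_E),\tag{6}$$

where

$$\Gamma_x(z)=\sum_{v\in C}\mu_v\Big(\frac{1-z_v}{2}-w_v(1+z_v)\Big).$$

This affine function depends on neither $E$ nor $O$, and $|\Gamma_x|\le f(V)$ on $\mathcal P$. Moreover, $\Gamma_x(x)\ge0$: the bracket equals $x_v^2$ if $x_v\le\frac12$, and $(1-x_v)/2$ otherwise.

Run the central-cut ellipsoid method [15] on $\mathcal P$, using the cut $\Gamma_x(z)\le\Gamma_x(x)$ at each center $x\in\mathcal P$. (If $\Gamma_x$ is constant, $T_x$ already suffices.) Put $\eta=\varepsilon/(2f(V))$. After polynomially many centers $x^j$, the set

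$$\{z\in\mathcal P:\Gamma_{x^j}(z)\le0\text{ for all }j\}$$

has volume less than $\eta^n/n!$. If some $z\in\mathcal P$ had $\max_j\Gamma_{x^j}(z)\le-\varepsilon$, this set would contain $z+\eta(\mathcal P-z)$, whose volume is at least $\eta^n/n!$. Hence no such $z$ exists.

By linear programming duality, we can compute a convex combination of the $\Gamma_{x^j}$ that is at least $-\varepsilon$ on $\mathcal P$. Mix the sets $T_{x^j}$ with the same weights. By (6), the expected value is at least $\frac12f(O)-\varepsilon$, which suffices because $f$ is integer-valued. ∎

### C. Statement of main results

**Theorem 3.6:** Let $1\le\tau\le k$ and $m,r\ge1$. Put $b=k$ if $E$ is unknown, and $b=mk$ if $E$ is given.

(i) No algorithm has a factor above $1-\frac{\tau}{4b}+\frac1{4r}$. This holds even for coverage functions, with unlimited computation and with $f$ known to all machines.

(ii) Let $\ell\ge4$ be an integer and $m_0=3200\ell^{11}$. If $k\ge200\ell^8m_0^2\,r$, then Algorithm 3 runs in polynomial time and has factor at least $1-\frac{\tau}{4b}-\frac{10}{\ell}$.

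In particular, if $r=k-\tau\to\infty$ and $r=o(k)$, then, uniformly in $m$, the optimal factor is $\frac34+o(1)$ for unknown $E$ and $1-\frac1{4m}+o(1)$ for given $E$.

*Proof:* **Part (i):** Let $X=W$ if $E$ is unknown, and $X=D$ if $E$ is given. In both cases $W\subseteq X$, $|X|\le b$, and the distribution of $X$ does not depend on $E$.

Put $\theta=\tau/b$, let $a$ be an integer nearest to $r\theta/2$, and put $z=a/r$. If $a=0$, then $\theta\le1/r$, so the claimed bound is at least 1 and is trivial. Assume $a\ge1$, so that $\theta\ge1/r$.

Let $V$ consist of $r$ classes, each of $h=\lfloor\tau/a\rfloor+1$ elements, and let $f(S)$ be the number of classes that $S$ meets. Choose $a$ classes uniformly at random, and let $E$ contain all but one uniformly random element of each. Then $|E|\le\tau$, and the benchmark always equals $r$.

Each element is the sole survivor of a chosen class with probability $z/h$. Since $h>\tau/a$,

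$$\frac{\mathbb E[f(X\setminus E)]}{r}\le1-z+\frac{bz}{rh}\le1-z+\frac{z^2}{\theta}=1-\frac\theta4+\frac{(z-\theta/2)^2}{\theta}.$$

The last term is at most $1/(4r^2\theta)\le1/(4r)$. By averaging, some fixed $E$ satisfies the same bound.

**Part (ii), $m\le m_0$:** Lemma 3.3 applies with $ms=b$. If $E$ is unknown, then $|D|\le k$ and $Y\subseteq W\setminus E$. If $E$ is given, then $|Y|\le2\varepsilon k$, so the greedy stage retains a fraction $1-2\varepsilon$ of $f(Y)$. Both cases give the claim.

**Part (ii), $m>m_0$:** We have $g_0\ge k/(800\ell^9)$, so both $r$ and $\tau/m$ are at most $k/m_0\le g_0/(4\ell^2)$. Lemma 3.4 gives $Y\subseteq D\setminus E$ with

$$\mathbb E[f(Y)]\ge(1-2\varepsilon)f(O),\qquad|Y|\le2\ell g_0\le k/(200\ell^8).$$

If $E$ is given, the greedy stage attains factor $1-3\varepsilon$. If $E$ is unknown, condition on the first stage and apply Lemma 3.3 to the single central machine, with ground set $D$ and with $Y$ in place of $O$. This gives factor at least $1-\frac{\tau}{4k}-10\varepsilon$.

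The final statement follows by letting $\ell\to\infty$ slowly. ∎

**Theorem 3.7:** Let $1\le\tau<k$, $r=k-\tau$ and $\varepsilon\in(0,1)$, and let $E$ be unknown. In polynomial time one can attain factor $\frac12-\varepsilon$ for $m=1$, and

$$\frac{k-\tau/m}{4k-\tau}-\varepsilon$$

for $m\ge2$. The latter is at least $\frac16-\varepsilon$, and at least $\frac14-\varepsilon$ when $m\ge4$.

*Proof:* For $m=1$, the machine returns the set of Lemma 3.5.

For $m\ge2$, let $S_i=\mathrm{DENSE}(k,V_i)$, and let the central machine compute $T$ from $D$ by Lemma 3.5. Put $p=\sum_{v\in O}\pi_v^\emptyset\Pr(v\in D)$. Using $O\cap D$ as the benchmark, (2) gives

$$2k\,\mathbb E[f(T\setminus E)]\ge kp-2k\varepsilon f(O).\tag{7}$$

Let $R$ be the part of $O$ rejected by $V_1$. By symmetry, $\Pr(v\in R)=1-\Pr(v\in D)$, so $\mathbb E[f(R)]\ge f(O)-p$. Lemma 3.1 with $c=|E\cap V_1|$ gives $(k+r)f(S_1\setminus E)\ge(k-c)f(R)$. Since $f(R)\le f(O)$ and $\mathbb E[c]\le\tau/m$,

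$$(k+r)\,\mathbb E[f(S_1\setminus E)]\ge k\big(f(O)-p\big)-\frac\tau mf(O).\tag{8}$$

Output $T$ with probability $2k/(3k+r)$, and $S_1$ otherwise. Adding (7) and (8) and dividing by $3k+r=4k-\tau$ proves the claim. ∎

**Remark 3.8:** It is essential that $E$ is fixed in advance. Take $r$ classes of $\tau+1$ elements each, with $f$ as in Theorem 3.6(i). An adversary who sees $W$ can remove all of its elements in the $\lfloor r\tau/k\rfloor$ classes where it has fewest, and the benchmark remains $r$. The factor is then at most $1-\tau/k+1/r$. This tends to 0 in the regime where fixed, unknown removals allow 3/4.

**Remark 3.9:** Theorem 3.6(ii) identifies a limit, and its constants have not been optimized. For the benchmark $r=k-\tau$ with $\tau/k$ bounded away from 1, Theorem 3.7 gives a constant factor, but we have not determined the optimal one.
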